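# The Limits of Information Monotonicity for Optimal Transport Sensitivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensitivity indices based on optimal transport do not decrease when information on the inputs is refined. With independent inputs, variance-based indices satisfy more: the gain from learning an input cannot shrink once other inputs are known, and all interactions are nonnegative. We determine how much of this survives for transport indices when the output law is prescribed. For the quadratic cost and any square-integrable law in dimension at least two with a density bounded above and away from zero on some ball, we construct two binary inputs such that knowing the first erases all but an arbitrarily small fraction of the gain from the second. More generally, no positive fraction of a gain is guaranteed whenever the support contains a disc along which the cost is Lipschitz with an integrable constant. For scalar outputs and the quadratic cost we find the best fraction exactly. It equals one precisely for log-concave laws. Among continuous, integrably bounded costs that vanish exactly on the diagonal, interactions are always nonnegative if and only if the index is a Cramér–von Mises or Watson index of a continuous injection of the support into a line or a circle. Finally, when the output law is free, every strictly increasing normalized set function is the table of indices of some model.

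**Keywords.** Sensitivity Analysis, Optimal Transport, Interactions, Log-Concavity

## 1. Introduction

An analyst who has ranked the inputs of a simulator usually asks next how they act together. For variance-based indices and independent inputs, the functional ANOVA decomposition gives the answer. Every interaction is nonnegative, so an input that matters on its own matters at least as much after other inputs have been learned. This is why a first-order index is a lower bound for the Shapley effect and the total effect.

Borgonovo, Figalli, Plischke and Savaré (2024), henceforth BFPS, use optimal transport (OT) to build indices for multivariate outputs. For a broad class of costs they prove zero-independence, max-functionality and monotonicity under refinement of information. They also show that the quadratic-cost index contains the variance-based index as one of its terms. It is natural to ask whether monotonicity can be strengthened towards the inequalities of the variance-based theory. Some restriction should be expected, since their estimates for the three inputs of the Ishigami function add up to 1.14. One could still hope for such inequalities under a regular output law, with a better cost, or up to a constant factor.

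We show that none of these three concessions is enough for multivariate outputs. Under the quadratic cost, almost the whole importance of an input can disappear once an independent input is learned, even if the output is bivariate normal. The failure persists for every Lipschitz cost when the support contains a disc. The scalar case is different. There, for the quadratic cost, the fraction of importance that must survive is determined by how far the output law is from being log-concave.

We then classify the pairs of a continuous cost and an output law for which all interactions are nonnegative. Only two families of indices arise, and both are one-dimensional. Lastly, we show that when the output law is unrestricted, monotonicity and normalization are the only closed constraints on the indices of groups of independent inputs.

## 2. Background

Section 2.1 collects the facts on transport that we need. Section 2.2 defines the indices and discusses earlier work.

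### 2.1. Optimal Transport

Let $Y$ have law $\nu$ on $\mathbb R^d$, with a support $S$ that is not a single point. A cost $k:S\times S\to[0,\infty)$ is *admissible* if it is continuous, vanishes exactly on the diagonal, and satisfies $k(y,y')\le a(y)+a(y')$ for a continuous $a\in L^1(\nu)$. All costs below are admissible. In particular, $\nu$ has a finite second moment whenever we use the quadratic cost $|y-y'|^2$. We write

$$F(\mu)=K(\nu,\mu)=\min_{\pi\in\Pi(\nu,\mu)}\int k\,d\pi ,$$

where $\Pi(\nu,\mu)$ is the set of couplings. The entropic version $K_\varepsilon$ adds $\varepsilon\,\mathrm{KL}(\pi|\nu\times\mu)$ to the objective.

The functional $F$ is convex. By stability of optimal plans, $F(\mu_N)\to F(\mu)$ if $\mu_N\to\mu$ weakly and $\int a\,d\mu_N\to\int a\,d\mu<\infty$. For the quadratic cost, the gradient of a convex function is an optimal map (Villani 2009, Chapter 5).

Fix $y_1,\dots,y_m\in S$ and set $f(p)=F(\sum_jp_j\delta_{y_j})$ on the probability simplex. Optimizing over all plans with first marginal $\nu$ gives, for $\psi\in\mathbb R^m$,

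$$\max_p\{\langle\psi,p\rangle-f(p)\}=\mathbb E\max_j\{\psi_j-k(Y,y_j)\}.$$

If ties have probability zero, the unique maximizer is

$$p_i(\psi)=\mathbb P\big(\psi_i-k(Y,y_i)>\psi_j-k(Y,y_j)\text{ for all }j\ne i\big).\tag{1}$$

This is the familiar link between transport and random utility models (Galichon and Salanié 2022). For two points,

$$F\big((1-u)\delta_y+u\delta_{y'}\big)=F(\delta_y)+\int_0^uQ_{y,y'}(s)\,ds,\tag{2}$$

where $Q_{y,y'}$ is the quantile function of $k(Y,y')-k(Y,y)$. It is not constant for $y\neq y'$, because $k(\cdot,y')-k(\cdot,y)$ is continuous, positive at $y$ and negative at $y'$. Equations (1) and (2) remain valid with any integrable random costs in place of $k(Y,y_j)$.

### 2.2. Sensitivity Indices and Interactions

A *model* is a random element $(X_1,\dots,X_n,Y)$ with **independent** inputs $X_i$ and $Y\sim\nu$. As in BFPS, the response may be stochastic. It becomes deterministic if the simulator's seed is added as a further input. The OT-based measure and index are

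$$\xi(Y,X)=\mathbb E\,F(\mathbb P_{Y|X}),\qquad \iota(Y,X)=\frac{\xi(Y,X)}{\mathbb E\,k(Y,Y')},$$

where $Y'$ is an independent copy of $Y$. For $A\subseteq[n]=\{1,\dots,n\}$ put $v(A)=\xi(Y,X_A)$. For disjoint $A$ and $B$, let

$$\Delta_Bv(A)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}v(A\cup C).$$

Thus $\Delta_iv(A)$ is the gain from learning $X_i$ when $X_A$ is known. The *interaction* of a nonempty group $B$ is $I_B=\Delta_Bv(\emptyset)$, and

$$\Delta_Bv(A)=\sum_{C\subseteq A}I_{B\cup C}.\tag{3}$$

Theorem 8 of BFPS gives $\Delta_iv(A)\ge0$.

Wiesel (2022) and Nies et al. (2021) study closely related dependence measures, and Catalano and Lavenant (2025) survey the area. Ansari and Fuchs (2025) prove monotonicity in a dependence order for scalar outputs and convex costs. These results concern a single source of information, whereas our questions concern the combination of independent sources.

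The interactions $I_B$ can be defined for any index (Il Idrissi et al. 2023). They are nonnegative for variance-based indices (Hoeffding 1948), Cramér–von Mises indices (Gamboa et al. 2018) and indices based on the maximum mean discrepancy (da Veiga 2021). The last work points out that no such decomposition was available for divergence-based indices.

Several of our tools come from other fields.

- Tensorization of $\Phi$-entropies with concave $1/\Phi''$ is due to Latała and Oleszkiewicz (2000); see also Chafaï (2004). It underlies the sufficiency part of Theorem 6.
- Theorem 3 exploits the fact that a bound on a Monge–Ampère determinant does not bound the Hessian (Wang 1995).
- The averaging over projections in Lemma 12 follows Kaufman (1968).
- Sign conditions on mixed derivatives of choice probabilities are classical (see Armstrong and Vickers 2015, Feng et al. 2015). Jaffe and Weyl (2010) use them to exclude linear demand when valuations have full support. In Theorem 7 we apply such a condition on the boundary of the simplex, with no assumption on the support.
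- Theorem 9 adapts the secret sharing scheme of Ito et al. (1989). Farràs et al. (2017) prove a related realization theorem for entropy, with dependent shares.

## 3. How Far Monotonicity Extends

Sections 3.1 and 3.2 compare gains, for multivariate and scalar outputs respectively. Section 3.3 treats interactions of all orders, and Section 3.4 lets the output law vary. Proofs are collected in Appendix A.

### 3.1. Multivariate Outputs

**Definition 1.** The *retention constant* $c(k,\nu)$ is the largest $c\in[0,1]$ such that

$$\Delta_iv(A')\ge c\,\Delta_iv(A)\tag{4}$$

in every model with output law $\nu$, for all $A\subseteq A'$ and $i\notin A'$.

The monotonicity theorem of BFPS is (4) with $c=0$. Variance-based indices satisfy (4) with $c=1$, which means that $v$ is supermodular. In general, the total effect $\Delta_iv([n]\setminus\{i\})$ and the Shapley effect (Owen 2014) are at least $c(k,\nu)\,\xi(Y,X_i)$.

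**Example 2.** Let $X_1,X_2$ be fair signs and take the quadratic cost. Let $Y$ be uniform on the right, left, upper or lower half of $[0,1]^2$ when $(X_1,X_2)$ equals $(+,+)$, $(-,-)$, $(+,-)$ or $(-,+)$, respectively. Then $Y$ is uniform on the square and $\xi(Y,(X_1,X_2))=1/12$.

Given one input, each coordinate of $Y$ has density $1/2$ on one half of $[0,1]$ and $3/2$ on the other. Transporting that coordinate costs $1/48$, so $\xi(Y,X_i)\ge1/24$. Equality would force each coordinate to move by its own monotone map, and the conditional law would be a product. It is not a product, since it vanishes on exactly one quadrant. Hence

$$\iota(Y,X_1)+\iota(Y,X_2)>\tfrac14=\iota(Y,(X_1,X_2)).$$

The loss can be made as large as monotonicity allows.

**Theorem 3.** *Let $d\ge2$ and let the cost be quadratic. Suppose that the restriction of $\nu$ to some ball has a density bounded above and away from zero. For every $\eta>0$ there is a model with two binary inputs such that $\xi(Y,X_2)>0$ and*

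$$\xi(Y,(X_1,X_2))-\xi(Y,X_1)\le\eta\,\xi(Y,X_2).$$

Monotonicity says that $I_{\{1,2\}}\ge-\xi(Y,X_2)$. By Theorem 3, the constant in this bound cannot be improved for any such law, including every nondegenerate multivariate normal law. The statement concerns a ratio: in our construction $\xi(Y,X_2)$ itself becomes small with $\eta$.

The theory of BFPS allows general costs, so one might try to repair the defect by changing $k$.

**Theorem 4.** *Let $D$ be the closed unit disc of $\mathbb R^2$. Suppose that there are a continuous injection $\chi:D\to S$ and $\Lambda\in L^1(\nu)$ such that*

$$|k(x,\chi(z))-k(x,\chi(z'))|\le\Lambda(x)|z-z'|\qquad(x\in S,\ z,z'\in D).$$

*Then $c(k,\nu)=0$. For every $c>0$, inequality (4) fails in a model with three finitely valued inputs.*

No density is required. The theorem covers $k(y,y')=\|y-y'\|^p$ for every norm and every $p\ge1$, provided that $\nu$ has a finite $p$th moment and $S$ contains an injective Lipschitz image of a disc. The same tools handle discrete outputs and entropic indices.

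**Proposition 5.** *(a) If $\nu$ has an atom, then $c(k,\nu)=0$ for every admissible cost.*

*(b) Let $S=\mathbb R^d$ with $d\ge2$, and let the cost be quadratic. For every $\varepsilon>0$, the retention constant defined with $K_\varepsilon$ in place of $K$ is zero.*

### 3.2. Scalar Outputs

For the quadratic cost on the line, the retention constant can be computed.

**Theorem 6.** *Let $d=1$, let the cost be quadratic, and let $Q$ be the quantile function of $\nu$. For $c\in(0,1]$ the following are equivalent.*

1. *$c(k,\nu)\ge c$.*
2. *$Q$ is locally Lipschitz on $(0,1)$, and there is a concave $J:(0,1)\to(0,\infty)$ with $1/J\le Q'\le1/(cJ)$ almost everywhere.*
3. *$\nu$ is the image of a log-concave law under a map whose difference quotients lie in $[1,1/c]$.*

*In particular, $v$ is supermodular in every model if and only if $\nu$ is log-concave.*

For normal, exponential and logistic outputs, first-order indices are therefore lower bounds for Shapley and total effects. A density equal to $1/2$ and $3/2$ on the two halves of $[0,1]$ has constant $1/3$. Lognormal laws have constant zero, because Lipschitz images of log-concave laws have exponentially bounded tails. For the standard normal law, the constant drops from one to zero between $d=1$ and $d=2$.

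### 3.3. Nonnegative Interactions

We return to arbitrary admissible costs, with no smoothness assumption. For a map $\theta$ from $S$ into $\mathbb R$, or into a circle $\mathbb R/\ell\mathbb Z$ identified with $[0,\ell)$, let $H$ and $H_X$ be the marginal and conditional distribution functions of $\theta(Y)$.

**Theorem 7.** *For an admissible cost $k$, the following are equivalent.*

1. *In every model, all interactions are nonnegative.*
2. *In every model, $\Delta_Bv(A)\ge0$ whenever $|B|=3$.*
3. *There is a continuous injection $\theta$ of $S$ into the line or into a circle such that, for every $X$, respectively*

$$\xi(Y,X)=\frac12\,\mathbb E\int_{\mathbb R}(H_X-H)^2\,dt\qquad\text{or}\qquad\xi(Y,X)=\frac12\,\mathbb E\min_{b\in\mathbb R}\int_0^\ell(H_X-H-b)^2\,dt.\tag{5}$$

The first expression is a weighted Cramér–von Mises index. The second is its circular analogue, built on the statistic of Watson (1961). A disc has no continuous injection into a line or a circle. Hence, if $S$ contains a disc, **no admissible cost** gives a nonnegative ANOVA decomposition in all models.

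Both alternatives in (5) occur. The first holds for the uniform law on an interval with the quadratic cost. The second holds for the uniform law on a circle with squared arc length, by the description of optimal plans in Delon et al. (2010).

**Corollary 8.** *For the quadratic cost on $\mathbb R^d$, all interactions are nonnegative in every model if and only if $\nu$ is uniform on a segment.*

### 3.4. Unrestricted Output Laws

Call $u:2^{[n]}\to[0,1]$ a *capacity* if it is nondecreasing under inclusion, $u(\emptyset)=0$ and $u([n])=1$. The results of BFPS imply that $A\mapsto\iota(Y,X_A)$ is a capacity for every deterministic model.

**Theorem 9.** *Let $u^*$ be a capacity that is strictly increasing under inclusion. There is a two-valued function $Y=g(X_1,\dots,X_n)$ of independent uniform inputs such that $\iota(Y,X_A)=u^*(A)$ for all $A\subseteq[n]$ and every admissible cost.*

Strictly increasing capacities are dense among all capacities. Therefore any non-strict inequality between continuous functions of group indices that holds for all deterministic models already follows from monotonicity and normalization. For instance, when $n\ge2$, all first-order indices can exceed $0.99$ while all normalized total effects are below $0.01$.

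## 4. Conclusions

Information monotonicity is sharp for multivariate OT-based indices. Under the assumptions of Theorems 3 and 4, it cannot be strengthened to (4) with any positive constant. For the quadratic cost on the line there is a hierarchy: every law gives monotonicity, exactly the log-concave laws give supermodularity, and exactly the uniform laws give nonnegative interactions of all orders. In practice, a first-order OT-based index of a multivariate output should not be read as a lower bound for the contribution of that input to a group.

We have not decided whether $c(k,\nu)$ can be positive when $S$ contains a disc and the cost is merely continuous. The entropic retention constant for compactly supported laws also remains open.

## References

Ansari J, Fuchs S (2025) An ordering for the strength of functional dependence. arXiv:2511.06498.

Armstrong M, Vickers J (2015) Which demand systems can be generated by discrete choice? *Journal of Economic Theory* 158:293–307.

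Bobkov S (1996) Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24(1):35–48.

Borgonovo E, Figalli A, Plischke E, Savaré G (2024) Global sensitivity analysis via optimal transport. Version of March 7, 2024, whose numbering we cite.

Catalano M, Lavenant H (2025) Measures of dependence based on Wasserstein distances. arXiv:2510.06034.

Chafaï D (2004) Entropies, convexity, and functional inequalities. *Journal of Mathematics of Kyoto University* 44(2):325–363.

da Veiga S (2021) Kernel-based ANOVA decomposition and Shapley effects: Application to global sensitivity analysis. arXiv:2101.05487.

Delon J, Salomon J, Sobolevski A (2010) Fast transport optimization for Monge costs on the circle. *SIAM Journal on Applied Mathematics* 70(7):2239–2258.

Farràs O, Hansen TB, Kaced T, Padró C (2017) On the information ratio of non-perfect secret sharing schemes. *Algorithmica* 79:987–1013.

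Feng G, Li X, Wang Z (2015) Analysis of discrete choice models: A welfare-based framework. arXiv:1503.01854.

Galichon A, Salanié B (2022) Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies* 89(5):2600–2629.

Gamboa F, Klein T, Lagnoux A (2018) Sensitivity analysis based on Cramér–von Mises distance. *SIAM/ASA Journal on Uncertainty Quantification* 6(2):522–548.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Il Idrissi M, Bousquet N, Gamboa F, Iooss B, Loubes JM (2023) On the coalitional decomposition of parameters of interest. arXiv:2301.02539.

Ito M, Saito A, Nishizeki T (1989) Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III* 72(9):56–64.

Jaffe S, Weyl EG (2010) Linear demand systems are inconsistent with discrete choice. *B.E. Journal of Theoretical Economics* 10(1).

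Kaufman R (1968) On Hausdorff dimension of projections. *Mathematika* 15:153–155.

Latała R, Oleszkiewicz K (2000) Between Sobolev and Poincaré. *Lecture Notes in Mathematics* 1745:147–168.

Nies TG, Staudt T, Munk A (2021) Transport dependency: Optimal transport based dependency measures. arXiv:2105.02073.

Owen AB (2014) Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2(1):245–251.

Villani C (2009) *Optimal Transport: Old and New* (Berlin: Springer).

Wang XJ (1995) Some counterexamples to the regularity of Monge–Ampère equations. *Proceedings of the American Mathematical Society* 123(3):841–845.

Watson GS (1961) Goodness-of-fit tests on a circle. *Biometrika* 48:109–114.

Wiesel J (2022) Measuring association with Wasserstein distances. *Bernoulli* 28(4):2816–2832.

## A. Proofs

### A.1. The Two-Input Construction

*Proof of Theorem 3.* Write $B_r$ for the ball of radius $r$ about the origin. After translating and rescaling, $\nu$ has a density between $m_0>0$ and $m_1<\infty$ on $B_2$. We build an optimal map that stretches one direction strongly near the origin while its image measure stays below a fixed multiple of $\nu$.

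*Step 1: the map.* Let $\omega\ge0$ be smooth, compactly supported in $B_1$ and equal to one near $0$. Set

$$u_0(x)=\tfrac12|x|^2+\beta\,\omega(x)|x_1|.$$

For small $\beta>0$, both functions $\frac14|x|^2\pm\beta\omega(x)x_1$ are convex, and hence so is their maximum $u_0-\frac14|x|^2$. Thus $|\nabla u_0(x)-\nabla u_0(x')|\ge\frac12|x-x'|$ wherever the gradients exist. We also take $\beta$ so small that $\nabla u_0(B_1)\subset B_2$.

For $N\ge1$ let

$$\Gamma=\tfrac12\operatorname{diag}(N,1/N,1,\dots,1),\qquad q(x)=\tfrac12\langle\Gamma x,x\rangle .$$

Near the origin, $u_0-q\ge\beta|x_1|-\frac N4x_1^2+\frac14|x|^2$. Choose $r<1$ such that $u_0>q$ on $\partial B_r$ and $\Gamma B_r\subset B_1$. Then choose $0<s<\min_{\partial B_r}(u_0-q)$.

Define $u=\max(u_0,q+s)$ in $B_r$ and $u=u_0$ elsewhere. This function is locally convex, hence convex, and it is differentiable $\nu$-almost everywhere. On the open neighborhood $\Omega=\{x\in B_r:q+s>u_0\}$ of $0$ we have $\nabla u(x)=\Gamma x$. Off $\Omega$ we have $\nabla u=\nabla u_0$ $\nu$-almost everywhere.

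Let $\mu=(\nabla u)_\sharp\nu$. Since $\det\Gamma=2^{-d}$ and $\nabla u_0$ has a 2-Lipschitz inverse, the images of $\nu|_\Omega$ and $\nu|_{B_1\setminus\Omega}$ both have density at most $2^dm_1$. Both lie in $B_2$, and the rest of $\nu$ does not move. Therefore

$$\mu\le C_0\nu,\qquad C_0=1+2^{d+1}m_1/m_0 .$$

On $\Gamma\Omega$, the density of $\mu$ is at least $m_0$.

*Step 2: the model.* Choose two cubes $C^-$ and $C^+=C^-+\tau e_1$ of side $\tau\le1$, parallel to the axes, inside $\Gamma\Omega$. Let $h$ be the signed measure with density $m_0(1_{C^+}-1_{C^-})$, and let $\lambda=1/(2C_0)$.

Let $X_1$ be Bernoulli with mean $\lambda$, and let $X_2$ be an independent fair sign. Draw $Y$ from $\mu+X_2h$ if $X_1=1$, and from $(\nu-\lambda\mu)/(1-\lambda)$ if $X_1=0$. These are probability measures, and $Y\sim\nu$.

*Step 3: the gain given $X_1$.* The plan induced by $\nabla u$ is optimal between $\nu$ and $\mu$. It contains the pairs $(\Gamma^{-1}y,y)$, $y\in C^-\cup C^+$, with density at least $m_0$ in $y$. Shifting a density $m_0$ of the destinations in $C^\mp$ by $\pm\tau e_1$ gives a plan between $\nu$ and $\mu\pm h$. Hence

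$$F(\mu\pm h)-F(\mu)\le m_0\int_{C^\mp}\big(\tau^2\pm2\tau(1-2/N)y_1\big)\,dy .$$

The two right-hand sides add up to $4m_0\tau^{d+2}/N$. It follows that

$$\xi(Y,(X_1,X_2))-\xi(Y,X_1)\le2\lambda m_0\tau^{d+2}/N.$$

*Step 4: the gain without $X_1$.* The law of $Y$ given $X_2=\pm1$ is $\nu\pm\lambda h$. Any plan from $\nu$ to this law brings mass at least $\lambda m_0\tau^d$ into $C^\pm$ from outside. Choose $\kappa\in(0,1)$ with $m_1((1+2\kappa)^d-1)\le\lambda m_0/2$. At most $\lambda m_0\tau^d/2$ of the incoming mass starts within distance $\kappa\tau$ of the cube. Thus

$$\xi(Y,X_2)\ge\tfrac12\lambda m_0\kappa^2\tau^{d+2}.$$

The ratio of the two gains is at most $4/(\kappa^2N)$. Since $\kappa$ does not depend on $N$, a large $N$ completes the proof. □

### A.2. Three Lemmas

Let $f$ be a function on a convex set $\mathcal C$ of vectors or measures. Let $V_1,V_2,V_3$ be independent finitely valued variables, let $P$ be a $\mathcal C$-valued function of them, and put $P_B=\mathbb E[P|V_B]$. We consider two properties, each required for all such choices:

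$$\mathbb Ef(P_{\{1,2\}})-\mathbb Ef(P_{\{1\}})\ge c\,\big(\mathbb Ef(P_{\{2\}})-f(P_\emptyset)\big),\tag{M$_c$}$$

$$\sum_{B\subseteq\{1,2,3\}}(-1)^{3-|B|}\,\mathbb Ef(P_B)\ge0.\tag{T}$$

Both are preserved by adding affine functions, by affine substitutions, by positive combinations and by pointwise limits. In finite dimension they are also preserved by convolution with a nonnegative mollifier, on the correspondingly smaller domain.

**Lemma 10.** *If (4) holds in all models with three finitely valued inputs, then $F$ satisfies $(\mathrm M_c)$ on the finitely supported probability measures on $S$. The same is true with $K_\varepsilon$ in place of $K$. If statement 2 of Theorem 7 holds, then $F$ satisfies $(\mathrm T)$ on that set.*

*Proof.* Let the values of $P$ be supported on $y_1,\dots,y_m$. Take disjoint balls $O_j$ of radius $r$ about these points. Let $P^r$ be obtained from $P$ by replacing each $\delta_{y_j}$ with $\nu(\cdot|O_j)$.

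Let $X_0$ be an independent Bernoulli variable with positive mean $\delta<\min_j\nu(O_j)$, and let $X_i=V_i$. Draw $Y$ from $P^r$ if $X_0=1$, and from $\nu'=(\nu-\delta\,\mathbb EP^r)/(1-\delta)$ otherwise. Then $Y\sim\nu$ and

$$v(\{0\}\cup B)=\delta\,\mathbb EF(P^r_B)+(1-\delta)F(\nu').$$

So $\Delta_2v(\{0,1\})\ge c\,\Delta_2v(\{0\})$ is $(\mathrm M_c)$ for $P^r$, and $\Delta_{\{1,2,3\}}v(\{0\})\ge0$ is $(\mathrm T)$ for $P^r$.

Spreading each atom over its ball, or collapsing each ball to its center, changes the cost of a plan by at most

$$\mathbb E\max_j\sup_{y\in O_j\cap S}|k(Y,y)-k(Y,y_j)|.$$

This tends to zero with $r$ by dominated convergence. By data processing, neither operation increases the entropic penalty. Hence $F(P_B^r)\to F(P_B)$, for $K$ and for $K_\varepsilon$. □

**Lemma 11.** *Let $\Phi$ be a primitive of a nonconstant nondecreasing function $Q$ on $(0,1)$. Suppose that $\Phi$ satisfies $(\mathrm M_c)$ with $c\in(0,1]$. Then $Q$ is locally Lipschitz, and $1/J\le Q'\le1/(cJ)$ almost everywhere for a concave $J:(0,1)\to(0,\infty)$.*

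*Proof.* The function $u^2$ satisfies $(\mathrm M_c)$ by the ANOVA decomposition. Let $\Phi_\delta$ be a mollification of $\Phi$ plus $\delta u^2$, defined on $(\delta,1-\delta)$. It satisfies $(\mathrm M_c)$, and $\phi=1/\Phi_\delta''$ is positive and finite.

Take $P=U+tV_2\,\phi(U)$, where $U=V_1$ is finitely valued in $(\delta,1-\delta)$ and $V_2$ is a fair sign. Dividing $(\mathrm M_c)$ by $t^2/2$ and letting $t\to0$ gives

$$\mathbb E\phi(U)\ge c\,\frac{(\mathbb E\phi(U))^2}{\phi(\mathbb EU)},\qquad\text{that is,}\qquad\phi(\mathbb EU)\ge c\,\mathbb E\phi(U).$$

The least concave majorant $J_\delta$ of $\phi$ therefore satisfies $\phi\le J_\delta\le\phi/c$. Equivalently,

$$1/J_\delta\le\Phi_\delta''\le1/(cJ_\delta).\tag{6}$$

Since $J_\delta$ is positive and concave, the ratio of any two of its values on a fixed compact subinterval of $(0,1)$ is bounded uniformly for small $\delta$. On some such interval, $\int\Phi_\delta''$ has a positive finite limit, because $Q$ is not constant. By (6), the $J_\delta$ are locally uniformly bounded above and away from zero. A subsequence converges locally uniformly to a positive concave $J$. Passing to the limit in (6) in the sense of distributions proves the lemma. □

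For an integrable random vector $Z$ in $\mathbb R^2$ and a finitely supported law $\mu$ on $\mathbb R^2$, let

$$G_Z(\mu)=-\max\mathbb E\langle Z,W\rangle,$$

where the maximum is over all couplings with $W\sim\mu$.

**Lemma 12.** *If $G_Z$ satisfies $(\mathrm M_c)$ for some $c\in(0,1]$, then $Z$ lies almost surely on an affine line.*

*Proof.* Suppose that it does not. Translating $Z$ changes $G_Z$ by a linear functional, so we may assume that $0$ is in the support of $Z$.

*Step 1: small balls have little mass.* For $e\ne0$ let $Q_e$ be the quantile function of $\langle Z,e\rangle$, which is not constant. By (2), the map $u\mapsto G_Z((1-u)\delta_w+u\delta_{w'})$ is a primitive of $Q_{w-w'}$. Lemma 11 shows that $Q_e$ is locally Lipschitz, with $1/J_e\le Q_e'\le1/(cJ_e)$. In particular, $\langle Z,e\rangle$ has a density bounded by $\sup J_e$.

Concavity gives $J_e(u)\ge\min(u,1-u)\sup J_e$. Hence

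$$\min_b\mathbb E|\langle Z,e\rangle-b|=\int_0^1\min(u,1-u)\,Q_e'(u)\,du\le\frac1{c\,\sup J_e}.$$

The left side is a norm in $e$. The densities are therefore bounded by a single constant $C$ for all unit vectors $e$.

For fixed $z$, the fraction of unit vectors with $|\langle z,e\rangle|\le s$ is at least $\frac2\pi\min(1,s/|z|)$. Averaging the bound $\mathbb P(|\langle Z,e\rangle|\le s)\le2Cs$ over $e$, dividing by $s$ and letting $s\to0$ gives $\mathbb E|Z|^{-1}\le\pi C$. Consequently,

$$\mathbb P(|Z|\le s)\le s\,\mathbb E\big[|Z|^{-1};|Z|\le s\big]=o(s).\tag{7}$$

*Step 2: five points.* By Step 1, every line has probability zero. Bisect the law of $Z$ by a line through $0$, and bisect each half-plane by a ray from $0$. This gives four sectors, each of probability $1/4$ and angle less than $\pi$.

Take the quadrilateral circumscribed about the unit circle whose outer normals are the four rays. Let $w_1,\dots,w_4$ be its vertices in cyclic order. Their normal cones are the four sectors. The point $w_0=(w_1+w_3)/2$ is interior.

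Put $f(p)=G_Z(\sum_{j=0}^4p_j\delta_{w_j})$. Let $p^s$ be the maximizer (1) for $\psi=(s,0,0,0,0)$ and the costs $-\langle Z,w_j\rangle$. Then $p^0=(0,\frac14,\frac14,\frac14,\frac14)$.

The index $0$ is chosen when $\max_{j\ge1}\langle Z,w_j-w_0\rangle<s$. This maximum lies between two positive multiples of $|Z|$, because $w_0$ is interior. For $s>0$ we have $p_0^s>0$, since $0$ is in the support. By (7),

$$\|p^s-p^0\|_1=2p_0^s=o(s).\tag{8}$$

*Step 3: $f$ has a Lipschitz gradient near $p^0$.* Let $\mathcal O$ be the relatively open convex subset of the simplex where $0<p_0<1/20$ and $p_j>1/5$ for $j\ge1$. With $e_0,\dots,e_4$ the coordinate vectors, the directions

$$h_1=e_0-\tfrac12(e_1+e_3),\qquad h_j=e_j-e_1\quad(j=2,3,4)$$

form a basis of the tangent space. For $p\in\mathcal O$ define

$$q^1=\tfrac12(e_1+e_3)+5p_0h_1,\qquad q^j=\tfrac12(e_1+e_j)\quad(j=2,3,4).$$

For each $j$ we can write $p=\frac15q^j+\frac45q'$ with $q'$ in the simplex. Let $V_1$ be Bernoulli with mean $1/5$ and let $V_2$ be a fair sign. Set $P=q^j+5tV_2h_j$ if $V_1=1$, and $P=q'$ otherwise. Whenever $|t|\le1/20$ and $p\pm th_j\in\mathcal O$, property $(\mathrm M_c)$ gives

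$$c\,\big[f(p+th_j)+f(p-th_j)-2f(p)\big]\le\tfrac15\big[f(q^j+5th_j)+f(q^j-5th_j)-2f(q^j)\big].\tag{9}$$

For $j\ge2$ the right side is $O(t^2)$, because $Q_{w_1-w_j}$ is Lipschitz on $[1/4,3/4]$. For $j=1$ only the collinear points $w_3,w_0,w_1$ carry mass. With $e=w_1-w_0$, monotone rearrangement gives

$$f\big(\tfrac12(e_1+e_3)+uh_1\big)=-\langle\mathbb EZ,w_0\rangle+\int_0^{(1-u)/2}Q_e-\int_{(1+u)/2}^1Q_e .$$

This has a Lipschitz derivative for $u\in[0,1/4]$. So the right side of (9) is $O(t^2)$ for all $j$, uniformly in $p$.

Mollifications of the convex function $f$ thus have positive semidefinite Hessians with uniformly bounded diagonal entries in the basis $(h_j)$. These Hessians are uniformly bounded. Hence $f$ has a Lipschitz gradient on $\mathcal O$.

*Step 4: contradiction.* For small $s>0$ we have $p^s\in\mathcal O$, and optimality gives $\partial_{h_1}f(p^s)=s$. By Step 3 and (8),

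$$s=\partial_{h_1}f(p^{2s})-\partial_{h_1}f(p^s)=O(\|p^{2s}-p^s\|_1)=o(s),$$

which is impossible. □

### A.3. Retention Constants

*Proof of Theorem 4.* Suppose that (4) holds with some $c\in(0,1]$ in all models with three finitely valued inputs. By Lemma 10, $F$ satisfies $(\mathrm M_c)$.

By the theorems of Rademacher and Fubini, for almost every interior $z\in D$ the gradient $g(x,z)=\nabla_zk(x,\chi(z))$ exists for $\nu$-almost every $x$. Fix such a $z$ and set $Z=-g(Y,z)$, so that $|Z|\le\Lambda(Y)$. For a finitely supported law $\mu$ on $\mathbb R^2$, let $\mu_r$ be its image under $w\mapsto\chi(z+rw)$.

The difference quotients of the cost converge in $L^1(\nu)$ at each of the finitely many atoms. Therefore

$$\frac{F(\mu_r)-F(\delta_{\chi(z)})}{r}\longrightarrow G_Z(\mu)\qquad(r\downarrow0).$$

So $G_Z$ satisfies $(\mathrm M_c)$, and Lemma 12 shows that

$$\text{for almost every }z,\ \ g(Y,z)\text{ lies almost surely on an affine line.}\tag{10}$$

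We show that (10) is incompatible with admissibility. Let $S_1$ be the compact set of points of $S$ within distance one of $\chi(D)$. By Tietze's theorem, $\chi^{-1}$ has a continuous extension $\rho:S_1\to\mathbb R^2$. For $\beta>0$ let $\nu_z$ be the probability measure on $S_1$ proportional to $e^{-\beta k(x,\chi(z))}\nu(dx)$, and set

$$\Psi(z)=\int\rho\,d\nu_z .$$

By compactness, there is $\kappa>0$ such that $k(x,\chi(z))\ge2\kappa$ whenever $x\in S_1$ and $|\rho(x)-z|\ge1/4$. The function $z\mapsto\nu\{x\in S_1:k(x,\chi(z))<\kappa\}$ is positive and lower semicontinuous, so it has a lower bound $b>0$. Hence

$$\nu_z\{|\rho-z|\ge1/4\}\le e^{-\beta\kappa}/b.$$

For large $\beta$ this gives $|\Psi(z)-z|\le1/2$ on $D$. Brouwer's theorem, applied to $z\mapsto w+z-\Psi(z)$, shows that $\Psi(D)$ contains every $w$ with $|w|\le1/2$.

On the other hand, $\Psi$ is Lipschitz because $\Lambda$ is integrable. Almost everywhere, its Jacobian matrix is $-\beta\operatorname{Cov}_{\nu_z}(\rho,g(\cdot,z))$, which has rank at most one by (10). By the area formula, $\Psi(D)$ has Lebesgue measure zero. This is a contradiction. □

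*Proof of Proposition 5.* (a) If $c(k,\nu)>0$, then Lemmas 10 and 11 and (2) show that $Q_{y,y'}$ is strictly increasing for $y\ne y'$. So $k(Y,y')-k(Y,y)$ has no atoms, and neither does $Y$.

(b) Let $Z$ consist of the first two coordinates of $Y$. For a law $\mu$ on $m$ points of $\mathbb R^2\subseteq\mathbb R^d$, let $\mu_r$ be its dilation by $r$. The penalty of any plan with second marginal $\mu_r$ lies in $[0,\varepsilon\log m]$. Therefore

$$\frac1{2r}\Big(K_\varepsilon(\nu,\mu_r)-\mathbb E|Y|^2-r^2\int|w|^2d\mu\Big)\longrightarrow G_Z(\mu)\qquad(r\to\infty).$$

By Lemma 10, a positive retention constant would give $(\mathrm M_c)$ for $G_Z$ with $c>0$. This contradicts Lemma 12, since $Z$ has full support. □

*Proof of Theorem 6.* A nondegenerate law on the line is log-concave exactly when its quantile function $Q_0$ is a primitive of $1/J$ for a positive concave $J$ on $(0,1)$ (Bobkov 1996, Appendix). Considering the map $Q\circ Q_0^{-1}$ shows that statements 2 and 3 are equivalent.

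For $y>y'$ in $S$, the function $Q_{y,y'}$ equals $2(y-y')Q$ plus a constant. So statement 1 implies statement 2, by (2) and Lemmas 10 and 11.

Assume statement 2, and center $Y$. Then $\Phi(u)=\int_0^uQ$ is continuous and nonpositive on $[0,1]$, and $\Phi(1)=0$. A law $\mu$ with distribution function $H_\mu$ has quantile function

$$Q_\mu(u)=\int_{\mathbb R}\big(1\{u>H_\mu(t)\}-1\{t<0\}\big)\,dt.$$

If $\mu$ has a finite second moment, Fubini's theorem gives $\int_0^1QQ_\mu=-\int_{\mathbb R}\Phi(H_\mu(t))\,dt$. Since $F(\mu)=\int_0^1(Q-Q_\mu)^2$, we obtain

$$v(A)=2\operatorname{Var}Y+2\int_{\mathbb R}\mathbb E\,\Phi(P_A(t))\,dt,\qquad P_A(t)=\mathbb P(Y\le t\,|\,X_A).\tag{11}$$

It suffices to prove (4) for the integrand at a fixed $t$. We may replace each $P_A$ by $\eta+(1-2\eta)P_A$ and let $\eta\downarrow0$ at the end. So assume that all values lie in a compact subset of $(0,1)$. Define

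$$b(s,u)=\Phi(s)-\Phi(u)-Q(u)(s-u)=(s-u)^2\int_0^1(1-r)\,Q'(u+r(s-u))\,dr .$$

Let $b_J$ be the last expression with $1/J$ in place of $Q'$. Then $b_J\le b\le b_J/c$. The function $(h,u)\mapsto h^2/J(u)$ is jointly convex because $J$ is positive and concave. Hence $b_J$ is jointly convex.

The gain of the integrand at $A$ is $\mathbb E\,b(P_{A\cup\{i\}},P_A)$. For $A\subseteq A'$ and $i\notin A'$, independence of the inputs gives

$$\mathbb E\big[(P_{A'\cup\{i\}},P_{A'})\,\big|\,X_{A\cup\{i\}}\big]=(P_{A\cup\{i\}},P_A).$$

By Jensen's inequality,

$$\mathbb E\,b(P_{A'\cup\{i\}},P_{A'})\ge\mathbb E\,b_J(P_{A'\cup\{i\}},P_{A'})\ge\mathbb E\,b_J(P_{A\cup\{i\}},P_A)\ge c\,\mathbb E\,b(P_{A\cup\{i\}},P_A).$$

This proves statement 1. □

### A.4. Classification

*Proof of Theorem 7.* Statement 1 implies statement 2 by (3). Under statement 3,

$$v(A)=\frac12\int\operatorname{Var}\big(\mathbb E[g_t(Y)|X_A]\big)\,dt,$$

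with $g_t=1\{\theta\le t\}$ on the line and $g_t=1\{\theta\le t\}+\theta/\ell$ on the circle. The ANOVA decomposition then gives statement 1. It remains to derive statement 3 from statement 2.

*Step 1: $F$ is quadratic.* Fix a finite subset $\{y_j\}$ of $S$, and let $f$ be as in Section 2.1. By Lemma 10, $f$ and its mollifications $f_\delta$ satisfy $(\mathrm T)$. Take fair signs $V_i$, an interior point $p$, a tangent vector $h$, and

$$P=p+t\,(V_1V_2+V_1V_3+V_2V_3)\,h .$$

The sum in parentheses has mean $0$, second moment $3$ and third moment $6$. Its conditional expectation is a fair sign given two of the variables, and zero given one. Taylor expansion turns $(\mathrm T)$ into

$$t^3\,D^3f_\delta(p)[h,h,h]+O(t^4)\ge0 .$$

As $t$ may have either sign, $D^3f_\delta=0$. Hence $f$ is a polynomial of degree at most two, on the closed simplex by continuity.

Such a polynomial is determined by its values at the vertices and the midpoints of the edges. Put

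$$R(y,y')=4F(\delta_y)+4F(\delta_{y'})-8F(\tfrac12\delta_y+\tfrac12\delta_{y'}).$$

Then $R$ is continuous, and for every finitely supported $\mu$,

$$F(\mu)=\int F(\delta_y)\,d\mu(y)-\frac14\iint R\,d\mu\,d\mu .\tag{12}$$

By (2), $Q_{y,y'}$ is affine with slope $R(y,y')$. For $y\ne y'$ it is not constant, so $R(y,y')>0$. Thus $k(Y,y')-k(Y,y)$ is uniform on an interval of length $R(y,y')$. In particular, $S$ is infinite and ties in (1) have probability zero.

*Step 2: $R$ is an effective resistance.* The maximizer (1) is unique for every $\psi$. Taking $\psi$ to be a gradient of $f$ at an interior point shows that the Hessian of $f$ is positive definite on $\{h:\sum_jh_j=0\}$. Let $L$ be its inverse there, extended by zero on the constant vectors.

Over the affine hull of the simplex, the maximizer of $\langle\psi,p\rangle-f(p)$ is

$$\tilde p(\psi)=\tilde p(0)+L\psi .$$

This map is onto the affine hull, and $\tilde p(\psi)=p(\psi)$ when all coordinates of $\tilde p(\psi)$ are positive. By (1), $p_i$ is nonincreasing in $\psi_j$ for $j\ne i$, so $L_{ij}\le0$.

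Thus $L$ is the Laplacian of a graph with conductances $|L_{ij}|$. The graph is connected, because the kernel of $L$ consists of the constants. The second derivative of $f$ along $e_i-e_j$ is both $R(y_i,y_j)$ and $(e_i-e_j)^TL^+(e_i-e_j)$, where $L^+$ is the pseudoinverse. So $R$ is the effective resistance of this graph.

*Step 3: the graph is a path or a cycle.* Suppose that a vertex, labeled $0$, has three neighbors $1,2,3$. Choose $\psi^*$ such that $\tilde p_0(\psi^*)=0$ and all other coordinates are positive. For $\psi$ near $\psi^*$, the optimality conditions on the simplex give

$$p(\psi)=\tilde p(\psi+\gamma e_0),\qquad\gamma=\frac{(-\tilde p_0(\psi))_+}{L_{00}}.$$

Along $\psi=\psi^*+se_2+te_3$, this means that

$$p_1(s,t)=(\text{an affine function of }s,t)-\frac{|L_{01}|}{L_{00}}\big(|L_{02}|s+|L_{03}|t\big)_+ .$$

For small $r>0$ it follows that

$$p_1(r,r)+p_1(-r,-r)-p_1(r,-r)-p_1(-r,r)=-2r\,\frac{|L_{01}|}{L_{00}}\min(|L_{02}|,|L_{03}|)<0 .$$

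By (1), however, $p_1(s,t)=\mathbb P(E,\ T_2>s,\ T_3>t)$ for a fixed event $E$ and fixed variables $T_2,T_3$. The left side is then $\mathbb P(E,\ (T_2,T_3)\in(-r,r]^2)\ge0$, a contradiction. So all degrees are at most two.

Lay out the path or cycle with edge lengths $1/|L_{ij}|$. The series and parallel laws give

$$R=\mathsf d\,(1-\mathsf d/\ell),\tag{13}$$

where $\mathsf d$ is the distance on a circle of length $\ell$, or on the line with $\ell=\infty$.

*Step 4: a single embedding.* For three distinct points let $r_1=(R_{12}+R_{13}-R_{23})/2$, and define $r_2,r_3$ in the same way. On a line one of these numbers is zero. On a circle each is the product of the two adjacent arc lengths divided by $\ell$. They are then all positive, and

$$\ell=\frac{(r_1r_2+r_1r_3+r_2r_3)^2}{r_1r_2r_3}.$$

So any triple determines $\ell$. Comparing two finite sets through their union shows that $\ell$ is the same for all finite sets of at least three points. By (13), $\mathsf d\in[0,\ell/2]$ is then a continuous function of $R$, defined on all of $S\times S$.

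Choose $y_1,y_2$ with $0<\mathsf d(y_1,y_2)<\ell/2$. Normalize the embedding of every finite set containing them so that they go to $0$ and $\mathsf d(y_1,y_2)$. A point of the line or circle is determined by its distances from these two points. The embeddings are therefore consistent, and they define a continuous injection $\theta$ on $S$.

*Step 5: the formula.* The continuous functions $F(\delta_y)$ and $R(y,y')$ are bounded by constant multiples of $1+a(y)$ and $1+a(y)+a(y')$. Approximation by empirical measures extends (12) to all $\mu$ with $\int a\,d\mu<\infty$. Put $\sigma=\mathbb P_{Y|X}-\nu$. Since $F(\nu)=0$ and $\mathbb E\sigma=0$,

$$\xi(Y,X)=-\frac14\,\mathbb E\iint R\,d\sigma\,d\sigma .$$

In the coordinates $s=\theta(y)$ and $t=\theta(y')$, we have $R=|s-t|-(s-t)^2/\ell$. Moreover,

$$\iint|s-t|\,d\sigma\,d\sigma=-2\int(H_X-H)^2,$$

and on the circle $\iint(s-t)^2d\sigma\,d\sigma=-2\big(\int_0^\ell(H_X-H)\big)^2$. These identities give (5). □

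*Proof of Corollary 8.* If $\nu$ is uniform on a segment, then $\Phi$ in (11) is a convex quadratic. The ANOVA decomposition shows that all interactions are nonnegative.

Conversely, Step 1 above shows that $2\langle Y,y-y'\rangle$ is uniform on an interval of length $R(y,y')$. Therefore

$$R(y,y')^2=48\,\langle\Sigma(y-y'),y-y'\rangle,$$

where $\Sigma$ is the covariance matrix of $Y$. So $R$ is a Euclidean distance on the affine hull of $S$. If $\ell=\infty$, every triple gives equality in a triangle inequality. Then $S$ is collinear and $\nu$ is uniform on a segment.

Suppose that $\ell<\infty$. Any $d+2$ points of $S$ carry a nonzero signed measure $\sigma$ with zero mass and zero first moment, so $\iint R^2d\sigma\,d\sigma=0$. By (13),

$$R^2=\ell^2\Big(\frac1{30}-\frac3{\pi^4}\sum_{j\ge1}\frac{\cos(2\pi j(s-t)/\ell)}{j^4}\Big).$$

Hence all Fourier coefficients of $\theta_\sharp\sigma$ vanish. Since $\theta$ is injective, $\sigma=0$, a contradiction. □

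### A.5. Realization

*Proof of Theorem 9.* Let $Y\in\{0,1\}$, $p=\mathbb P(Y=1)$ and $q_A=\mathbb P(Y=1|X_A)$. An optimal plan moves only the excess mass, and $\mathbb E(q_A-p)_+=\mathbb E(p-q_A)_+$. For every admissible cost, it follows that

$$\iota(Y,X_A)=\frac{\mathbb E(p-q_A)_+}{p(1-p)}.\tag{14}$$

Let $\mathcal U$ range over the families of subsets of $[n]$ that are closed under supersets, contain $[n]$ and do not contain $\emptyset$. For a capacity $u$ put

$$w_{\mathcal U}=\Big(\min_{A\in\mathcal U}u(A)-\max_{A\notin\mathcal U}u(A)\Big)_+ .$$

This is the length of the set of $t\in(0,1)$ for which $\{A:u(A)>t\}=\mathcal U$. The weights are continuous in $u$, sum to one, and satisfy $u(A)=\sum_{\mathcal U\ni A}w_{\mathcal U}$.

For $i\in B\in\mathcal U$ take independent uniform variables $U_{\mathcal U,B,i}$ on $[0,1)$. Let $X_i$ consist of those with last index $i$. This vector can be encoded as a single uniform variable. For $\delta\in(0,1/2)$, let $E_{\mathcal U}$ be the event

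$$\Big(\sum_{i\in B}U_{\mathcal U,B,i}\Big)\bmod1<(\delta w_{\mathcal U})^{1/|\mathcal U|}\qquad\text{for all }B\in\mathcal U .$$

These events are independent and have probabilities $\delta w_{\mathcal U}$. Let $T=\sum_{\mathcal U}1_{E_{\mathcal U}}$ and $Y=\min(T,1)$. Then $\mathbb ET=\delta$ and $0\le\mathbb E(T-Y)\le\delta^2/2$.

If $A\notin\mathcal U$, no member of $\mathcal U$ is contained in $A$, so $E_{\mathcal U}$ is independent of $X_A$. If $A\in\mathcal U$, then $\mathbb P(E_{\mathcal U}|X_A)=0$ unless the condition for $B=A$ holds, and that condition has probability at most $\delta^{2^{-n}}$. Thus $\mathbb E[T|X_A]=\delta(1-u(A))$ outside an event of probability $O(\delta^{2^{-n}})$. Since $0\le(\delta-\mathbb E[T|X_A])_+\le\delta$,

$$\mathbb E(\delta-\mathbb E[T|X_A])_+=\delta\,\big(u(A)+O(\delta^{2^{-n}})\big).$$

The numerator of (14) differs from this by at most $\delta^2$, and the denominator is $\delta+O(\delta^2)$.

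Consequently, the capacity $\Theta_\delta(u):A\mapsto\iota(Y,X_A)$ converges to $u$ as $\delta\to0$, uniformly in $u$. For fixed $\delta$ the map $\Theta_\delta$ is continuous, because $Y$ depends continuously on the weights in $L^1$ and $\delta/2\le p\le\delta$.

Consider the affine space of set functions with value $0$ at $\emptyset$ and $1$ at $[n]$. Since $u^*$ is strictly increasing, a small closed ball about $u^*$ in this space consists of capacities. For small $\delta$, the map $u\mapsto u^*+u-\Theta_\delta(u)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $u$, and then $\Theta_\delta(u)=u^*$. □
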